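# Heterogeneous Condescension in Social Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Arieli, Babichenko, Müller, Pourbabaee and Tamuz showed that sequential social learning is efficient when all agents share one mildly condescending view of their peers' signals. They assume symmetric, continuous signals with power tails. We let views differ across agents. When each agent believes that everyone shares her view, we give necessary and sufficient conditions for asymptotic learning, and for the finiteness of each moment of the number of mistakes. We assume an integrable true log-likelihood ratio and uniform bounds on the decay of the perceived tails. This allows atoms, asymmetry and Gaussian signals. When there are finitely many views, their distribution is known, and all signals have power tails, mild condescension still gives asymptotic learning, but efficient learning can fail.

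## 1 Introduction

How much a person learns from the choices of others depends on how well informed she thinks they are. People differ in this judgment. They also differ in whether they realize that others judge differently.

Arieli, Babichenko, Müller, Pourbabaee and Tamuz (2025), henceforth ABMPT, study a population that holds a single such judgment. They work in the sequential model of Banerjee (1992), Bikhchandani, Hirshleifer and Welch (1992) and Smith and Sørensen (2000). True and perceived signals are symmetric and continuous, and have power tails with exponents $\alpha\neq\tilde\alpha$. Their main theorem says that the expected number of mistakes is finite exactly when $0<\tilde\alpha-\alpha<1$. They identify the common perception as a substantial assumption, and leave its relaxation open.

We first consider *unaware* agents, each of whom believes that her own perception is universal. Here we remove homogeneity, symmetry, continuity and power tails together. In their place we assume that the true log-likelihood ratio is integrable, and that the perceived tails, uniformly, neither flatten out nor drop abruptly. The outcome is governed by an agent's *reach*, which is approximately the length of the longest herd she would break. Theorem 1 characterizes asymptotic learning in terms of the distribution of the reach. It does the same for the finiteness of every moment of the number of mistakes and of the time of the last mistake.

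Theorem 2 makes the criterion explicit when each perceived tail is comparable to the true tail times a power of the private belief. It applies to a class of signals that includes power tails and Gaussians. In this setting an arbitrarily small group with a fixed mild degree of condescension makes learning efficient, even if everyone else is anti-condescending. On the other hand, learning can fail when every agent is mildly condescending, and asymptotic learning can hold when every agent is anti-condescending.

We then consider *aware* agents, who know the distribution of perceptions and agree to disagree. Here we assume finitely many types and power tails. If every type is correct or condescending, asymptotic learning holds exactly when no type is overly condescending (Theorem 3). Efficiency is more delicate. Starting from any homogeneous, mildly condescending population, it can be destroyed by adding an arbitrarily small share of a suitable second mildly condescending type (Theorem 4).

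**Related Literature.** The closest paper is ABMPT. From it we take the decomposition into runs, the product formula for herds, and the idea of bounding the belief at the start of a run. Approximating the public belief by a differential equation is due to Hann-Caruthers, Martynov and Tamuz (2018) and Rosenberg and Vieille (2019). For well-specified agents, the former study the time of the last mistake and the latter characterize efficient learning. Our addition to this method is a logarithmic error bound that can be averaged over signals and types.

Chen (2026, supplemental appendix) characterizes complete learning under ambiguity for power tails. Huang (2024) compares tails, including Gaussian ones, to decide whether agents herd when their source is uninformative. Brandl, Huang and Jain (2026) ask whether disclosure and transfers can restore efficiency among well-specified agents. Bernardo and Welch (2001) find, mostly numerically, that an overconfident minority can help when signals are binary.

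Bohren and Hauser (2021) characterize long-run beliefs under heterogeneous misspecification, and also consider unawareness of others' biases. In their framework autarkic types keep actions informative at extreme beliefs, whereas here that information vanishes. Our proof of Theorem 3 follows them in steering beliefs with finite strings of actions. It follows Frick, Iijima and Ishii (2023) in using a small power of a likelihood ratio as a supermartingale.

## 2 Model

### 2.1 Social Learning with Heterogeneous Misspecification

The state $\theta\in\{\ell,h\}$ equals $h$ with probability $\pi\in(0,1)$. Agents $n=1,2,\dots$ act in order. Agent $n$ sees all earlier actions and a private signal, and chooses $a_n\in\{\ell,h\}$ to maximize her subjective probability of matching the state. An indifferent agent copies her predecessor. We set $a_0=h$ if $\pi\ge 1/2$, and $a_0=\ell$ otherwise.

We identify a signal with its log-likelihood ratio. Thus a *signal structure* is a pair of laws $(Q_\ell,Q_h)$ for a real variable $L$, with $dQ_h/dQ_\ell=e^L$. The true signals are i.i.d. given the state. We write $\mathsf P_\theta$ and $\mathsf E_\theta$ for true probabilities and expectations in state $\theta$.

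Each agent also has a private type $\omega$. Types are i.i.d. with law $\mu$, independently of the state and the signals. Type $\omega$ reads her own signal correctly, but believes that the others' signals follow a structure $\widetilde{\mathsf P}^\omega$, measurable in $\omega$. We call this structure her *perception*. We study two specifications of higher order beliefs.

* Agents are **unaware** if each believes it to be common knowledge that everyone has her perception.
* Agents are **aware** if $\mu$ and the perception of each type are common knowledge.

With a single type, both reduce to the model of ABMPT.

### 2.2 Efficiency

Let $W=\#\{n\ge1:a_n\ne\theta\}$ be the number of mistakes. Let $T=\sup\{n\ge1:a_n\neq\theta\}$ be the time of the last one, with $T=0$ if there is none. *Asymptotic learning* means that $W<\infty$ almost surely. *Efficient learning* means that $\mathsf E[W]<\infty$.

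### 2.3 The Homogeneous Case

For $a\in\{\ell,h\}$, let $a'$ be the other element. Let $X^a$ be the evidence against $a$, so that $X^\ell=L$, $X^h=-L$, and $d\mathsf P_{a'}=e^{X^a}d\mathsf P_a$ for a single signal. For $x\ge0$ define the tails
$$A^a(x)=\mathsf P_{a'}(X^a>x),\qquad G^a_\omega(x)=\widetilde{\mathsf P}^\omega_{a'}(X^a>x),\qquad g^a_\omega(x)=\widetilde{\mathsf P}^\omega_{a}(X^a>x).$$
We omit $a$ and $\omega$ when they are clear. We write $f_1\asymp f_2$ if each is at most a constant multiple of the other. These constants, and those denoted by $C$, never depend on $x$, the type, the date or the history.

The true signal has *power tails with exponent* $\alpha>0$ if $A^a(x)\asymp e^{-\alpha x}$ for both $a$. The definition for a perception is the same, with $G$ in place of $A$. For symmetric signals this is the tail-regularity condition $F(q)=\Theta(q^\alpha)$ of ABMPT, where $F$ is the distribution function of the private belief $q=e^L/(1+e^L)$ under the uniform prior.

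Theorem 1 of ABMPT concerns a single type, with symmetric, non-atomic true and perceived signals that have power tails with exponents $\alpha\ne\tilde\alpha$. It states that asymptotic learning, efficient learning and the condition $\tilde\alpha-\alpha\in(0,1)$ are equivalent.

### 2.4 Tails and Reach

**Assumption 1 (Integrability).** $\mathsf E_\theta|L|<\infty$ in both states.

**Assumption 2 (Perceived tails).** There is $c\in(0,1)$ such that for both $a$, all $\omega$ and all $x\ge0$:

(a) $G^a_\omega(x+1/c)\le G^a_\omega(x)/2$;

(b) $G^a_\omega\big(x+c\sqrt{G^a_\omega(x)}\big)\ge c\,G^a_\omega(x)$;

(c) $\inf_{\omega}G^a_\omega(x)>0$.

Power tails and Gaussian signals satisfy both assumptions (Appendix A).

Define
$$U^a_\omega(x)=\log\frac{1-g^a_\omega(x)}{1-G^a_\omega(x)},\qquad t^a_\omega(x)=\int_0^{x^+}\frac{dy}{U^a_\omega(y)},$$
where $x^+=\max\{x,0\}$. For an unaware agent who already holds log-odds $x$ in favor of $a$, one more action $a$ is worth $U(x)$. So $t(x)$ approximates the length of the herd needed to bring her log-odds to $x$. The **reach** of an agent with type $\omega$ and signal $L$ against a herd on $a$ is
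$$R^a=t^a_\omega(X^a).$$
Finally, let
$$S^a(n)=\prod_{k=0}^{n-1}\mathsf P_{a'}(R^a\le k).$$
Probabilities involving $R^a$ average over both the type and the signal.

## 3 Results

Our first result is the general characterization. Section 4 explains the dynamics behind the results, and the proofs are in the appendix.

**Theorem 1.** *Suppose that agents are unaware and that Assumptions 1 and 2 hold. Let $p>0$.*

*(i) Asymptotic learning holds if and only if, for both $a$,*
$$\mathsf E_a[R^a]<\infty\quad\text{and}\quad \mathsf E_{a'}[R^a]=\infty.$$

*(ii) $\mathsf E[W^p]<\infty$ if and only if, for both $a$,*
$$\mathsf E_a[R^a]<\infty\quad\text{and}\quad\sum_{n\ge1}n^{p-1}S^a(n)<\infty.$$
*The case $p=1$ characterizes efficient learning.*

*(iii) $\mathsf E[T^p]<\infty$ if and only if, for both $a$,*
$$\mathsf E_a[(R^a)^{p+1}]<\infty\quad\text{and}\quad\sum_{n\ge1}n^{p-1}S^a(n)<\infty.$$

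These conditions involve only the type and signal of one agent, and do not depend on the prior.

To compare with ABMPT, say that the types have *degrees of condescension* $\delta(\omega)$ if $\delta$ is bounded and measurable and
$$G^a_\omega(x)\asymp e^{-\delta(\omega)x}A^a(x)\qquad\text{for both }a.$$
For power tails, $\delta=\tilde\alpha-\alpha$. For Gaussian signals, multiplying both conditional densities by $e^{-\delta|L|}$ and normalizing gives a perception of degree $\delta$. Following ABMPT, we call a type anti-condescending if $\delta<0$, mildly condescending if $0<\delta<1$, and overly condescending if $\delta\ge1$. We use the convention $1/0=\infty$.

**Theorem 2.** *Suppose that agents are unaware, satisfy Assumption 2, and have degrees of condescension $\delta$. Suppose that both true tails satisfy the inequality in Assumption 2(a), and that $\log\log(1/A^a(x))=o(x)$ as $x\to\infty$. Let*
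$$I_1=\int\frac{d\mu}{(1-\delta)^+},\qquad I_0=\int\frac{d\mu}{(-\delta)^+}.$$

*(i) Asymptotic learning holds if and only if $I_1<\infty$ and $I_0=\infty$.*

*(ii) If $\mu(\delta>0)>0$, then the following are equivalent: asymptotic learning; efficient learning; $\mathsf E[W^p]<\infty$ for all $p>0$; $I_1<\infty$.*

*(iii) If $\mu(\delta<0)=1$, then $\mathsf E[W^p]=\infty$ for all $p>0$.*

The main theorem of ABMPT is the case of one type with $\delta\ne0$ and symmetric, continuous power tails. The same interval $(0,1)$ now applies to Gaussian signals and to signals with atoms. Efficiency in the remaining case, where $\delta\le0$ with an atom at zero, is decided by Theorem 1.

Under the hypotheses of Theorem 2, heterogeneity has three notable effects.

* Suppose a positive share of the agents have degree $1/2$ and all others are anti-condescending. Then $W$ has all moments, however small that share is.
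* Suppose $\delta$ is uniform on $(0,1)$. Every type would learn efficiently on its own, but $I_1=\infty$ and asymptotic learning fails.
* Suppose $\delta$ is uniform on $(-\varepsilon,0)$. Every type would fail to learn on its own, but the population learns asymptotically, though not efficiently.

Theorem 1 also adds to the homogeneous power tail case with $\tilde\alpha-\alpha\in(0,1)$. There $1+R\asymp e^{\tilde\alpha X^+}$ and $\mathsf P_a(X^a>x)\asymp e^{-(\alpha+1)x}$. So although $W$ has all moments, $\mathsf E[T^p]$ is finite if and only if $(p+1)\tilde\alpha<\alpha+1$.

The next two results concern aware agents.

**Theorem 3.** *Suppose that agents are aware and that there are finitely many types $j=1,\dots,J$, with shares $\mu_j>0$. Suppose that the true signal and the perceptions have power tails, with exponents $\alpha$ and $\alpha_j$. Suppose that each type either perceives the true signal structure or has $\alpha_j>\alpha$. Then asymptotic learning holds if and only if $\max_j\alpha_j<\alpha+1$.*

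**Theorem 4.** *Let $0<\alpha<\alpha_1<\alpha_2<\alpha+1$. Fix a prior, a true signal with power tails of exponent $\alpha$, and a first perception with power tails of exponent $\alpha_1$. There is a symmetric, non-atomic second perception with power tails of exponent $\alpha_2$ with the following property. For every sufficiently small share $\mu_2>0$, aware agents learn asymptotically but not efficiently.*

By Theorem 2, the same population would learn efficiently if it were unaware. So unawareness cannot be dropped from Theorem 1(ii) or Theorem 2(ii). The second type in our construction is condescending in the tails, which is how ABMPT define the term, but she overestimates the precision of a typical signal.

## 4 Dynamics

In Sections 4.1–4.3 agents are unaware and Assumption 2 holds.

### 4.1 Belief Updating and the Overturning Principle

Suppose the last action was $a$. A type's *confidence* is the log-odds she assigns to state $a$ given the public history. An agent with confidence $x\ge0$ deviates from $a$ exactly when $X^a>x$, and she believes that anyone in her position would use the same cutoff.

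Hence, if the next action is $a$, this type's confidence becomes $x+U(x)$. If it is $a'$, her confidence, now in $a'$, becomes $\log(G(x)/g(x))-x$.

We have $g(x)=\widetilde{\mathsf E}_{a'}[e^{-X};X>x]$. By Assumption 2(a), at least half of the mass $G(x)$ lies in $(x,x+1/c]$. Therefore
$$\tfrac12e^{-x-1/c}\,G(x)\le g(x)\le e^{-x}G(x).\tag{4.1}$$

A *run* is a maximal block of equal actions in $a_0,a_1,\dots$. Its first member is its *leader*. The next lemma combines the overturning principle of Smith and Sørensen (2000) with a bound of the kind used by ABMPT.

**Lemma 1.** *There is a constant $M$ such that, just after the leader of any run has acted, every type's confidence lies in $[0,M]$.*

*Proof.* In the first run the confidence starts at $|\log(\pi/(1-\pi))|$. It increases within each run. By (4.1), each deviation sends it into $[0,1/c+\log2]$. ∎

### 4.2 The Length of a Run

Fix a history that ends with the leader of a run of $a$. Let $\Lambda\in\{0,1,\dots,\infty\}$ be the number of further agents in this run. While the run lasts, the confidence of type $\omega$ follows the deterministic sequence
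$$x^\omega_0\in[0,M],\qquad x^\omega_{k+1}=x^\omega_k+U_\omega(x^\omega_k).$$
Let $N_\omega(x)=\#\{k\ge0:x_k^\omega<x\}$, and let $N=N_\omega(X^a)$ for a fresh type and signal. The $(k+1)$st agent after the leader deviates exactly when her value of $N$ exceeds $k$. So, conditionally on the history,
$$\mathsf P_\theta(\Lambda\ge n)=\prod_{k=0}^{n-1}\mathsf P_\theta(N\le k).\tag{4.2}$$

### 4.3 Efficient Learning

The variable $N$ depends on the history, while $R$ does not. Knowing that $1+N\asymp1+R$ suffices for asymptotic learning. It does not suffice for efficiency, since a constant factor in $N$ can change the decay exponent of (4.2).

We prove the finer bound $|N-R|\le C(1+\log(1+R))$. We then show that, under Assumption 1, $\log(1+R)$ is integrable in the state where a herd is wrong whenever $R$ is integrable in the state where it is right. Consequently, whenever correct herds can last forever, every wrong run survives $n$ periods with probability comparable to $S(n)$.

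### 4.4 Aware Agents

Let $r^j$ be the log-odds of $h$ that type $j$ computes from the public history. A type $k$ agent plays $\ell$ if $r^k+L<0$, plays $h$ if $r^k+L>0$, and otherwise copies her predecessor. Let $E_k$ be the set of signals at which she plays $\ell$, and put
$$u_j=\sum_k\mu_k\widetilde{\mathsf P}^j_h(E_k),\qquad v_j=\sum_k\mu_k\widetilde{\mathsf P}^j_\ell(E_k),\qquad\phi=\sum_k\mu_k\mathsf P_h(E_k).$$
In state $h$ the next action is $\ell$ with probability $\phi$. The increment of $r^j$ is
$$Z_j=\log\frac{u_j}{v_j}\ \text{ after }\ell,\qquad Z_j=\log\frac{1-u_j}{1-v_j}\ \text{ after }h.\tag{4.3}$$

The overturning principle now fails, because a deviation may be attributed to another type. Types can therefore be confident in opposite states. When they are, actions mostly reveal types and beliefs move very slowly. Theorem 3 shows that under mild condescension such disagreement ends. Theorem 4 shows that its expected duration can be infinite.

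## 5 Conclusion

For unaware agents under Assumptions 1 and 2, the distribution of the reach decides both whether society learns and which moments of its losses are finite. The benefit of mild condescension needs neither a common perception nor power tails. It can, however, be lost when agents know that their perceptions differ.

Several cases remain open. Assumption 2(a) excludes perceived tails that are thicker than every power of the private belief. For aware agents, we have not treated anti-condescending types, and we do not have a criterion for efficient learning. Theorem 4 shows that mild condescension of every type is not such a criterion.

## References

Arieli, I., Y. Babichenko, S. Müller, F. Pourbabaee and O. Tamuz (2025). The hazards and benefits of condescension in social learning. *Theoretical Economics* 20, 27–56. arXiv:2301.11237.

Banerjee, A. (1992). A simple model of herd behavior. *Quarterly Journal of Economics* 107, 797–817.

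Bernardo, A. and I. Welch (2001). On the evolution of overconfidence and entrepreneurs. *Journal of Economics & Management Strategy* 10, 301–330.

Bikhchandani, S., D. Hirshleifer and I. Welch (1992). A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy* 100, 992–1026.

Bohren, J. A. and D. Hauser (2021). Learning with heterogeneous misspecified models: Characterization and robustness. *Econometrica* 89, 3025–3077.

Brandl, F., W. Huang and A. Jain (2026). On the inefficiency of social learning. arXiv:2602.08812.

Chen, J. Y. (2026). Sequential learning under informational ambiguity. *American Economic Review* 116, 209–245.

Frick, M., R. Iijima and Y. Ishii (2023). Belief convergence under misspecified learning: A martingale approach. *Review of Economic Studies* 90, 781–814.

Hann-Caruthers, W., V. Martynov and O. Tamuz (2018). The speed of sequential asymptotic learning. *Journal of Economic Theory* 173, 383–409.

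Huang, W. (2024). Learning about informativeness. arXiv:2406.05299.

Rosenberg, D. and N. Vieille (2019). On the efficiency of social learning. *Econometrica* 87, 2141–2168.

Smith, L. and P. Sørensen (2000). Pathological outcomes of observational learning. *Econometrica* 68, 371–398.

## Appendix A. Preliminaries

We first verify Assumption 2 in the two examples. In both, Assumption 1 and part (c) are immediate.

For power tails, $G(x+s)/G(x)\asymp e^{-\tilde\alpha s}$, which gives (a) and (b). This is uniform over any family with $G_\omega(x)\asymp e^{-\tilde\alpha(\omega)x}$ and exponents in a compact subset of $(0,\infty)$.

Next, multiply the conditional densities of a Gaussian log-likelihood ratio by $e^{-\delta|L|}$, with $\delta$ in a bounded set. By symmetry the normalizing constants agree in the two states, so the result is a signal structure. Let $f$ be the Gaussian density of $X^a$ in state $a'$. Mills' ratio gives
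$$G(x)\asymp e^{-\delta x}f(x)/(1+x)\asymp e^{-\delta x}A(x).$$
Thus $G(x+s)/G(x)\le Ce^{Cs-s^2/C}$, which gives (a). For $s\le1$ the same ratio is at least $e^{-C(1+x)s}/C$. This gives (b), because $(1+x)\sqrt{G(x)}$ is bounded.

**Lemma 2.** *Under Assumption 2, $U$ is positive and nonincreasing, and for $x\ge0$:*

*(i) $U(x)\asymp G(x)-g(x)\asymp G(x)$;*

*(ii) $U(x)\le C\,U(x+U(x))$;*

*(iii) $1/U(x)\le C(1+t(x))^2$.*

*Proof.* The function $G(x)-g(x)=\widetilde{\mathsf E}_{a'}[1-e^{-X};X>x]$ is positive and nonincreasing. Hence so is
$$U=\log\Big(1+\frac{G-g}{1-G}\Big).$$

(i) We have $G-g\le U\le(G-g)/(1-G)$. Also $1-G^a(x)\ge g^{a'}(0)$, which is uniformly positive by (4.1) and Assumption 2(c). Finally, monotonicity and (4.1) give
$$G(x)-g(x)\ge(1-e^{-1})\,G(\max\{x,1\})\ge(1-e^{-1})\,G(x)\inf_\omega G_\omega(1).$$

(ii) If $U(x)\le c\sqrt{G(x)}$, use Assumption 2(b) and part (i). Otherwise, part (i) bounds $G(x)$ below by a positive constant. Then Assumption 2(a) bounds $x$, and hence $x+U(x)$, from above. So $U(x+U(x))$ is bounded below by Assumption 2(c), while $U(x)\le C$.

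(iii) For $x\le1$, use Assumption 2(c). For $x>1$, let $y=x-c\sqrt{G(x)}>0$. Since $y+c\sqrt{G(y)}\ge x$, Assumption 2(b) gives $G(x)\ge cG(y)$. Therefore
$$t(x)\ge\frac{x-y}{U(y)}\ge\frac{1}{C\sqrt{G(x)}},$$
and part (i) completes the proof. ∎

## Appendix B. The Evolution of Confidence Within a Run

**Lemma 3.** *Under Assumption 2, for every type, every starting point $x_0\in[0,M]$ and every real $x$,*
$$t(x)-C\big(1+\log(1+t(x))\big)\le N(x)\le t(x)+1.$$
*In particular, $1+N(x)\asymp1+t(x)$.*

*Proof.* Since $U$ is bounded below on bounded sets, $x_k\to\infty$ and $t(M)\le C$. If $x\le x_0$, then $N(x)=0$ and $t(x)\le C$, so the claim holds. Otherwise let $n=N(x)$, so that $x_{n-1}<x\le x_n$.

Put $z_k=U(x_k)/U(x_{k+1})$, which lies in $[1,C]$ by Lemma 2(ii). The interval $[x_k,x_{k+1}]$ has length $U(x_k)$, and $U$ is nonincreasing. Using also $z-1\le z\log z$, we get
$$1\le t(x_{k+1})-t(x_k)\le z_k\le1+C\log z_k.$$
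The left inequality gives $t(x)\ge t(x_{n-1})\ge n-1$. The right inequality telescopes to
$$t(x)\le t(x_n)\le t(M)+n+C\log\frac{U(x_0)}{U(x_n)}.$$
Now $U(x_0)\le C$, and $U(x_n)\ge U(x_{n-1})/C\ge U(x)/C$. Lemma 2(iii) gives the claim. ∎

Let $\rho=\min_{\theta,a}\mathsf P_\theta(X^a\le0)$. This is positive, since $\mathsf E_a[e^{X^a}]=1$ and the two conditional laws are equivalent. Every factor in (4.2), and in the definition of $S$, is at least $\rho$.

**Lemma 4.** *Suppose that agents are unaware and that Assumptions 1 and 2 hold. Condition on any history that ends with the leader of a run of $a$.*

*(i) If $\mathsf E_\theta[R^a]=\infty$, then $\mathsf P_\theta(\Lambda=\infty)=0$. Otherwise*
$$\mathsf P_\theta(\Lambda=\infty)\ge\exp\big(-(1+\mathsf E_\theta[R^a])/\rho\big).$$

*(ii) If $\mathsf E_a[R^a]<\infty$, then $\mathsf P_{a'}(\Lambda\ge n)\asymp S^a(n)$.*

*(iii) If $\mathsf E_a[R^a]<\infty$, then for each fixed $p>0$,*
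$$1+\mathsf E_a[(1+\Lambda)^p;\Lambda<\infty]\asymp\mathsf E_a[(1+R^a)^{p+1}],$$
*where both sides may be infinite.*

*Proof.* (i) For $0\le y\le1-\rho$ we have $y\le-\log(1-y)\le y/\rho$. Since $\sum_k\mathsf P_\theta(N>k)=\mathsf E_\theta[N]$, formula (4.2) gives
$$e^{-\mathsf E_\theta[N]/\rho}\le\mathsf P_\theta(\Lambda=\infty)\le e^{-\mathsf E_\theta[N]}.$$
Now apply Lemma 3.

(ii) The inequality $\log z\le z$ gives $\log(1+R)\le X+e^{-X}(1+R)$. Changing measure in the last term,
$$\mathsf E_{a'}[\log(1+R)]\le\mathsf E_{a'}|X|+1+\mathsf E_a[R]<\infty.$$
The logarithm is $1/\rho$-Lipschitz on $[\rho,1]$. Therefore
$$\Big|\log\frac{\mathsf P_{a'}(\Lambda\ge n)}{S(n)}\Big|\le\frac1\rho\sum_{k\ge0}\big|\mathsf P_{a'}(N>k)-\mathsf P_{a'}(R>k)\big|\le\frac1\rho\,\mathsf E_{a'}\big|N-\lceil R\rceil\big|.$$
By Lemma 3, the right side is at most $C(1+\mathsf E_{a'}[\log(1+R)])$. This bound depends on neither $n$ nor the history.

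(iii) By (4.2) and part (i),
$$\mathsf P_a(\Lambda=n)=\mathsf P_a(\Lambda\ge n)\,\mathsf P_a(N>n)\asymp\mathsf P_a(N>n).$$
Also $\sum_{n\ge0}(1+n)^p\,\mathsf P_a(N>n)\asymp\mathsf E_a[N^{p+1}]$. Now apply Lemma 3. ∎

## Appendix C. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* **Necessity.** Suppose that asymptotic learning holds, and fix $a$. In state $a$ there is almost surely an infinite run of $a$. There are countably many finite histories. So some history of positive $\mathsf P_a$-probability ends with the leader of a run of $a$ that is infinite with positive conditional probability. Lemma 4(i) gives $\mathsf E_a[R^a]<\infty$.

This history also has positive probability in state $a'$, where the run must be almost surely finite. Lemma 4(i) then gives $\mathsf E_{a'}[R^a]=\infty$. This proves necessity in (i).

If $\mathsf E[W^p]<\infty$, then asymptotic learning holds, so the above applies. In state $a'$, after the chosen history, $W\ge\Lambda$. Since
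$$\mathsf E_{a'}[\Lambda^p]\asymp\sum_{n\ge1}n^{p-1}\mathsf P_{a'}(\Lambda\ge n),\tag{C.1}$$
Lemma 4(ii) proves necessity in (ii).

If $\mathsf E[T^p]<\infty$, then $\mathsf E[W^p]<\infty$ as well. In state $a$, after the same history, $T\ge1+\Lambda$ whenever $\Lambda<\infty$. Lemma 4(iii) proves necessity in (iii).

**Sufficiency.** Each set of conditions implies $\mathsf E_a[R^a]<\infty$ for both $a$. Fix the state $\theta$. By Lemma 4(i), each correct run is infinite with conditional probability at least some $\eta>0$. Runs alternate between correct and wrong, so
$$\mathsf P_\theta(\text{there is an }i\text{th run})\le(1-\eta)^{\lfloor(i-1)/2\rfloor}.\tag{C.2}$$
Under the conditions in (i), every wrong run is almost surely finite by Lemma 4(i). Together with (C.2), this gives $W<\infty$ almost surely.

Under the conditions in (ii), let $Y_i$ be the length of the $i$th run if it exists and is wrong, and zero otherwise. By Lemma 4(ii), (C.1) and (C.2),
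$$\mathsf E_\theta[Y_i^p]\le C(1-\eta)^{\lfloor(i-1)/2\rfloor}.$$
Thus $W\le\sum_iY_i$ has a finite $p$th moment. This follows from Minkowski's inequality if $p\ge1$, and from subadditivity of $y\mapsto y^p$ if $p<1$.

Under the conditions in (iii), let $Y_i$ also count the length of the $i$th run when it is correct and finite. The same bound holds by Lemma 4(iii), and $T\le\sum_iY_i$. ∎

*Proof of Theorem 2.* The true tails decay at least exponentially, so Assumption 1 holds. The argument for (4.1) gives $\mathsf P_a(X^a>x)\asymp e^{-x}A(x)$. By Tonelli's theorem,
$$\mathsf E_\theta[R^a]=\int\!\!\int_0^\infty\frac{\mathsf P_\theta(X^a>x)}{U_\omega(x)}\,dx\,d\mu(\omega).$$
Lemma 2(i) gives $A(x)/U_\omega(x)\asymp e^{\delta(\omega)x}$. Hence $\mathsf E_a[R^a]\asymp I_1$ and $\mathsf E_{a'}[R^a]\asymp I_0$, and part (i) follows from Theorem 1(i).

For the other parts, let $y=y_\omega(n)$ be the solution of $t_\omega(y)=n$, for $n\ge1$.

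(ii) Choose $\varepsilon>0$ with $\mu(\delta\ge\varepsilon)>0$. For a type with $\delta\ge\varepsilon$,
$$\mathsf E_{a'}[\min\{R,n\}\mid\omega]=\int_0^y\frac{A(x)}{U_\omega(x)}\,dx\ge\frac{e^{\varepsilon y}-1}{C}.$$
Also $n\le y/U_\omega(y)\le Cye^{Cy}/A(y)$. By the hypothesis on $A$, this implies $\log n\le Ce^{\varepsilon y/2}$. Consequently
$$S(n)\le\exp\big(-\mathsf E_{a'}[\min\{R,n\}]\big)\le C\exp\big(-(\log n)^2/C\big).$$
So the series in Theorem 1(ii) converges for every $p$, and $I_1<\infty$ implies that $W$ has all moments. That implies efficient learning, which implies asymptotic learning, which implies $I_1<\infty$.

(iii) By hypothesis, $A(y)/A(x)\le2\cdot2^{-c(y-x)}$ for $0\le x\le y$. Hence
$$n\,\mathsf P_{a'}(R>n\mid\omega)=t_\omega(y)A(y)\le C\int_0^ye^{\delta(\omega)x}\,2^{-c(y-x)}\,dx.$$
When $\delta(\omega)<0$, the right side is uniformly bounded and tends to zero as $n\to\infty$. Bounded convergence gives $\mathsf P_{a'}(R>n)=o(1/n)$. So $S(n)=n^{-o(1)}$, and the series in Theorem 1(ii) diverges for every $p>0$. ∎

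## Appendix D. Proof of Theorem 3

In Appendices D and E we condition on $\theta=h$. For Theorem 3, the argument in state $\ell$ is the same with the labels exchanged.

Let $m=\min_k|r^k|$ and $\Delta_j=v_j-u_j$. The contribution of type $k$ to $\Delta_j$ is $\mu_k(G^a_j-g^a_j)(|r^k|)$ for the appropriate $a$, plus possibly a nonnegative term from an atom at the cutoff. By Lemma 2(i) and power tails, this contribution is $\asymp e^{-\alpha_j|r^k|}$. Together with (4.3), this gives
$$\Delta_j\asymp e^{-\alpha_jm},\qquad|Z_j|\ge\Delta_j.\tag{D.1}$$
The action $h$ raises every coordinate $r^j$, and the action $\ell$ lowers every coordinate.

If all coordinates are positive, then (4.1) gives
$$v_j\asymp e^{-\alpha_jm},\qquad u_j\asymp e^{-(\alpha_j+1)m},\qquad\phi\asymp e^{-(\alpha+1)m}.\tag{D.2}$$
If the coordinates have mixed signs and $m$ is large, then $u_j$, $v_j$ and $\phi$ are bounded away from $0$ and $1$. In that case
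$$|Z_j|\le C\Delta_j.\tag{D.3}$$

**Lemma 5.** *Under the hypotheses of Theorem 3, let $0<\lambda<\alpha+1-\max_j\alpha_j$. There is $K>0$ such that, after every history with $m\ge K$ and for every $j$,*
$$\mathsf E_h[e^{-\lambda Z_j}]\le1.$$
*If moreover the signs are mixed, then $\mathsf E_h[e^{-\lambda Z_j}]\le1-\Delta_j^2/C$.*

*Proof.* Note that $\lambda<1$, and drop the index $j$ from $u,v,\Delta$. The expectation equals $\Psi(\phi)$, where
$$\Psi(y)=y\Big(\frac vu\Big)^\lambda+(1-y)\Big(\frac{1-v}{1-u}\Big)^\lambda.$$
The function $\Psi$ is increasing. By the weighted AM–GM inequality,
$$\Psi(u)=u^{1-\lambda}v^\lambda+(1-u)^{1-\lambda}(1-v)^\lambda\le1.$$

For large $K$, a type with $r^k\le-K$ plays $h$ with at least the probability that type $j$ attributes to her in state $h$. This is because type $j$ is either correct or has $\alpha_j>\alpha$. Such types therefore contribute a nonpositive amount to $\phi-u$. Types with $r^k\ge K$ contribute at most $Ce^{-(\alpha+1)m}$.

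*All signs negative.* Here $\phi\le u$, so $\Psi(\phi)\le1$.

*All signs positive.* By (D.2),
$$\Psi(\phi)\le\phi\,(v/u)^\lambda+(1-\Delta)^\lambda\le1+Ce^{-(\alpha+1-\lambda)m}-\lambda\Delta.$$
By (D.1) and the choice of $\lambda$, this is at most $1$ for large $m$.

*Mixed signs.* As a function of $v$, the expression for $\Psi(u)$ has value $1$ and derivative $0$ at $v=u$. Its second derivative is at most $-1/C$. Hence $\Psi(u)\le1-\Delta^2/C$. The slope of $\Psi$ is at most $C\Delta$, so
$$\Psi(\phi)\le1-\Delta^2/C+C\Delta e^{-(\alpha+1)m}.$$
The last term is $o(\Delta^2)$ as $m\to\infty$, since $\alpha_j<\alpha+1$. ∎

*Proof of Theorem 3.* **Necessity.** Suppose $\alpha_j\ge\alpha+1$ for some $j$. Fix a history and continue it with $h$ forever. All coordinates increase. If one stayed bounded, then so would $m$, and by (D.1) its increments would be bounded below, which is impossible. So all coordinates tend to infinity.

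Far enough along this path, (D.1) and (D.2) give
$$Z_j\le\frac{\Delta_j}{1-v_j}\le Ce^{-\alpha_jm}\le C\phi.$$
The increments $Z_j$ have infinite sum, and hence so do the probabilities $\phi$. The continuation therefore has probability zero. There are countably many finite histories, so asymptotic learning fails.

**Sufficiency.** Take $\lambda$ and $K$ as in Lemma 5. Choose $H$ with $Je^{-\lambda H}\le1/2$. Let $\mathcal E$ be the event that $m\ge K$ at all sufficiently late dates. We first show that $\mathcal E$ has uniformly positive probability after every history. To do so, we alternate between two kinds of phases, beginning with a free one.

A *free phase* lasts until $m<K$. It may be empty or infinite. Call it successful if no coordinate falls more than $H$ below its value at the start of the phase, up to and including the phase's end. During the phase each $e^{-\lambda r^j}$ is a nonnegative supermartingale. By the maximal inequality, the phase is successful with probability at least $1/2$.

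When a free phase ends, pick a type $k$ with $|r^k|<K$. The ensuing *lift* of $k$ is successful if $h$ is played repeatedly until $r^k\ge K+JH$. Until then $m\le K+JH$, so by (D.1) a bounded number of steps suffices. Each step has probability at least $\mu_k\mathsf P_h(L>K)$. So a lift is successful with probability at least some constant $\eta>0$. A successful lift lowers no coordinate.

Suppose the phases are successful, up to the $(J+1)$st free phase. A lifted type then stays at or above $K$ throughout, so no type is lifted twice. Hence one of the first $J+1$ free phases never ends. It follows that $\mathcal E$ has conditional probability at least $\eta^J2^{-J-1}$ after every history. By Lévy's zero–one law, $\mathsf P_h(\mathcal E)=1$.

For each date $n$, start $e^{-\lambda r^j}$ at $n$ and stop it when $m<K$. This is a nonnegative supermartingale, so it converges almost surely. Since $\mathcal E$ has probability one, each $r^j$ converges almost surely in $(-\infty,\infty]$. A finite limit would keep $m$ bounded while $Z_j\to0$, contradicting (D.1). So every coordinate tends to $+\infty$.

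When all coordinates are positive, (D.2) shows that the action $\ell$ lowers each of them by $m+O(1)$. It thus sends the smallest coordinate into a fixed bounded set. Since all coordinates tend to infinity, this happens only finitely often. ∎

## Appendix E. Proof of Theorem 4

Let $\kappa=\alpha/(2\alpha_2)$, so that $\kappa<1/2$. We first show that a badly mistaken second type recovers exponentially slowly.

**Lemma 6.** *Consider two aware types with positive shares, and power tails with $\alpha<\alpha_1<\alpha_2<\alpha+1$. Fix $B>0$. After any history with $|r^1|\le B$ and $r^2=-D$, where $D$ is sufficiently large, the expected number of further mistakes in state $h$ is at least $e^{\alpha_1\kappa D}/C$. The constant $C$ does not depend on $D$.*

*Proof.* Apply Lemma 5 with a $\lambda$ that also satisfies $\lambda\le2(\alpha_2-\alpha_1)$. Take $K$ large enough for (D.3) as well. Choose $H$ with $e^{-\lambda H}\le1/4$.

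As in the lifts of Appendix D, a bounded number of consecutive actions $h$ brings $r^1$ to at least $K+H$, and this string has probability at least $1/C$. Each of these actions raises $r^j$ by at most $-\log(\mu_1\widetilde{\mathsf P}^j_\ell(L>B))$. So for large $D$ we arrive at a date $s$ with
$$K+H\le r^1_s\le\kappa D,\qquad r^2_s\le-3D/4.$$
Condition on this history. Let $\sigma$ be the first later date at which the beliefs leave the region
$$K\le r^1\le\kappa D,\qquad r^2\le-D/2.$$

In this region the signs are mixed and $m=r^1$. By (D.1) and the choice of $\lambda$, we have $\Delta_2^2\le Ce^{-\lambda r^1}\Delta_1^2$. By Lemma 5, the process $e^{-\lambda r^1}$ falls in conditional expectation by at least $e^{-\lambda r^1}\Delta_1^2/C$ per period. Summing over periods,
$$\mathsf E_h\sum_{s\le n<\sigma}\Delta_{2,n}^2\le C.\tag{E.1}$$
For fixed $D$, $\Delta_2$ is bounded below in the region. So $\sigma<\infty$ almost surely.

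In the region we also have
$$|\phi-u_2|\le C\big(e^{-(\alpha+1)r^1}+e^{-\alpha D/2}\big)\le C\Delta_2,$$
because $\alpha_2<\alpha+1$ and $\alpha_2r^1\le\alpha D/2$. The conditional mean of $Z_2$ is
$$\phi\log\frac{u_2}{v_2}+(1-\phi)\log\frac{1-u_2}{1-v_2}.$$
This is $O(\Delta_2^2)$ at $\phi=u_2$, and its slope in $\phi$ is $O(\Delta_2)$. So the conditional mean is $O(\Delta_2^2)$. By (D.3), so is the conditional variance. Splitting $r^2$ into its drift and martingale parts and using (E.1), we obtain
$$\mathsf E_h|r^2_\sigma-r^2_s|\le C.$$

By Markov's inequality, $\mathsf P_h(r^2_\sigma>-D/2)\le4C/D$. By the maximal inequality, $\mathsf P_h(r^1_\sigma<K)\le1/4$. So for large $D$, with probability at least $1/2$,
$$r^1_\sigma>\kappa D\quad\text{and}\quad r^2_\sigma\le-D/2.$$

On this event, as long as both coordinates remain within distance one of their values at $\sigma$, their increments are at most $Ce^{-\alpha_1\kappa D}$ in absolute value, by (D.1) and (D.3). They therefore remain there for at least $e^{\alpha_1\kappa D}/C$ periods, whatever actions are taken. In each of these periods a mistake has conditional probability at least $\mu_2/2$. ∎

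*Proof of Theorem 4.* Asymptotic learning follows from Theorem 3. We construct a second perception for which repeating the block of actions $\ell,\ell,h$ keeps $r^1$ bounded and drives $r^2$ down quickly.

*The first type.* Suppose for the moment that $\mu_2=0$. By power tails, there is a constant $M_1$ such that, however ties are broken, the action $h$ sends any value $r$ of $r^1$ into $[0,r^++M_1]$, and the action $\ell$ sends it into $[-(-r)^+-M_1,0]$. Put
$$r_*=\Big|\log\frac\pi{1-\pi}\Big|,\qquad B=r_*+2M_1+3.$$

For $|r^1|\le B$, the probabilities $u_1,v_1$ are bounded away from $0$ and $1$. Introducing a share $\mu_2$ of any second type changes them by at most $\mu_2$. So for small $\mu_2$, and whatever the value of $r^2$, each update of $r^1$ from $[-B,B]$ differs by at most one from the update just described.

It follows by induction that $|r^1|\le B$ along any number of blocks $\ell,\ell,h$. Indeed, the first two actions keep $r^1$ in $[-r_*-2M_1-2,1]$. Every block ends with $r^1\in[-1,M_1+2]$. From there, the next two actions keep $r^1$ in $[-2M_1-3,1]$.

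If $\mu_2\le1/2$, each action on this path has conditional probability at least
$$\varepsilon_0=\tfrac12\min\{\mathsf P_h(L>B),\,\mathsf P_h(L<-B)\}>0.$$
Neither $B$ nor $\varepsilon_0$ depends on the second perception.

*The second type.* Choose $\beta>B$ so large that
$$\alpha_1\kappa(\beta-3)>3\log(1/\varepsilon_0).\tag{E.2}$$
Let $Q$ be a symmetric, non-atomic signal structure supported on $\beta\le|L|\le\beta+1$. Put $\gamma=Q_h(L>0)$ and $\beta'=\log(\gamma/(1-\gamma))$, so that $\beta'\ge\beta$.

Let $Q'$ be a symmetric, non-atomic structure with power tails of exponent $\alpha_2$. For example, let its private belief have the $\mathrm{Beta}(\alpha_2,\alpha_2)$ distribution under the uniform prior. Define
$$\widetilde{\mathsf P}^2_\theta=(1-\varepsilon)Q_\theta+\varepsilon Q'_\theta.$$
For every $\varepsilon\in(0,1)$, this is a symmetric, non-atomic structure with power tails of exponent $\alpha_2$.

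When $|r^1|\le B$, a type 1 agent whose signal is drawn from $Q$ follows the sign of that signal. So $u_2$ and $v_2$ lie within $\varepsilon+\mu_2$ of $1-\gamma$ and $\gamma$, respectively. Fix $\varepsilon$ sufficiently small. Then, for all sufficiently small $\mu_2$, the action $\ell$ lowers $r^2$ by at least $\beta'-1$, and the action $h$ raises it by at most $\beta'+1$. Each block therefore lowers $r^2$ by at least $\beta-3$.

*The expected number of mistakes.* Fix such a share $\mu_2>0$. With probability at least $\varepsilon_0^{3n}$, play begins with $n$ blocks. After them, $|r^1|\le B$ and $r^2\le r_*-n(\beta-3)$. By Lemma 6, for all large $n$,
$$\mathsf E_h[W]\ge\varepsilon_0^{3n}\,e^{\alpha_1\kappa(\beta-3)n}/C.$$
By (E.2), the right side tends to infinity with $n$. Hence $\mathsf E[W]=\infty$. ∎
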